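\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Tlink}{T_{\mathrm{link}}}
\newcommand{\Ttrim}{T_{\mathrm{trim}}}

\title{Hierarchical Linkage Clustering\\ Beyond Update Rules and Unit Margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cluster is valid when each of its items is closer to all the other members than to any outsider. Dreveton, Grossglauser, Kuroda and Thiran characterized the linkage methods whose tree, once pruned, consists of exactly the valid clusters. Their theorem (i) covers only linkages given by an update formula, (ii) assumes a continuity property of that formula, and (iii) does not say what the other linkages recover.
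We remove these three restrictions. For every linkage whose value depends only on the two clusters compared and on their merge history, and for every separation margin, we give one condition that is necessary and sufficient for recovery. It shows that minimax, Hausdorff, medoid and quantile linkages recover the finest valid hierarchy. It also yields the exact margins needed by the three classical methods that do not. Ward's linkage needs $\lfloor (c+1)^2/4\rfloor/c$ for a cluster of $c$ items. Centroid and median linkages need about $1+\frac14\log_2 m$, where $m$ is the number of items \emph{outside} the cluster. For squared Euclidean distances in $\R^D$, their margin is asymptotic to $\min\{\frac14\log_2 m,\frac18 D\log_2 D\}$.
\end{abstract}

\tableofcontents

\section{Introduction}

Agglomerative clustering builds a tree by merging, again and again, the two clusters that a linkage function declares closest. The tree is binary whatever the data, and it changes with the linkage. One would therefore like to know which of its vertices reflect the data, and which genuine clusters it may have missed.

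A classical notion of genuine cluster is due to Apresjan~\cite{Apr66}: every member is closer to all members than to any non-member. Such \emph{valid} clusters form a tree, called the finest valid hierarchy in~\cite{DGKT25}. They all appear in the single and average linkage trees~\cite{BB01}. The main theorem of Dreveton, Grossglauser, Kuroda and Thiran~\cite{DGKT25} determines which linkages share this property, and hence return the finest valid hierarchy when their invalid vertices are deleted. Single, complete and average linkages do. Ward, centroid and median linkages do not.

That theorem leaves three gaps. (i) The linkage must be an \emph{update rule}: the value between a new cluster and a third one has to be a function of three earlier values and three sizes. This leaves out linkages computed from the items themselves, such as minimax linkage~\cite{BT11} or Hausdorff linkage~\cite{Bas08}. (ii) The rule must satisfy a continuity assumption. (iii) The answer is only yes or no. It does not say how well separated a cluster must be for Ward or centroid linkage to find it.

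This paper closes the three gaps. We consider all \emph{local} linkages, which may use any information about the two clusters compared, including the order in which they were assembled. We assume no continuity, and merge heights are allowed to decrease. We also attach to validity a margin $\alpha\ge1$, which may grow with the sizes of the cluster and of its complement. Theorem~\ref{thm:main} gives a necessary and sufficient condition for recovery in this generality. The setting of~\cite{DGKT25} is the case of an update rule with $\alpha\equiv1$.

We then make the characterization explicit. For update rules at unit margin it amounts to three inequalities (Theorem~\ref{thm:update}). For linkages computed from the matrix of dissimilarities between the two clusters it amounts to one (Theorem~\ref{thm:cross}). Minimax, Hausdorff, medoid and quantile linkages all turn out to recover the finest valid hierarchy.

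Finally, we determine exactly the margins at which Ward, centroid and median linkages succeed (Theorem~\ref{thm:margins}). They fail for different reasons. Ward's margin is linear in the size of the cluster and does not depend on the rest of the data. The margin of centroid and median linkages does not depend on the cluster and is logarithmic in the size of the rest. In $\R^D$ this logarithmic growth stops at $(\frac18+o(1))D\log_2D$, and the constant $\frac18$ is sharp (Theorem~\ref{thm:euclid}). Thus, in a fixed dimension, a fixed margin suffices for centroid and median linkages, while none suffices for Ward's linkage, even on the line.

\paragraph{Notations}
Throughout, $\cX$ is a finite set of items, $\N=\{1,2,\dots\}$, and logarithms are in base~$2$. A dissimilarity $d$ on $\cX$ is symmetric, zero on the diagonal and positive elsewhere. It need not be a metric. The results of~\cite{DGKT25} are stated both for similarities and for dissimilarities, and we use the latter.

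\paragraph{Paper Organization}
Section~\ref{sec:prelim} defines margins and local linkages. Section~\ref{sec:main} states the characterization and its consequences. Section~\ref{sec:discussion} compares them with earlier work. Complete proofs are in the appendices.

\section{Preliminaries and Notations}
\label{sec:prelim}

\subsection{Valid Clusters with a Margin}

A \emph{margin} is a function $\alpha\colon\N^2\to[1,\infty)$ that is nondecreasing in each argument. Constants $\alpha\ge1$ are margins.

\begin{definition}[$\alpha$-Valid Cluster]
A nonempty set $C\subseteq\cX$ is \emph{$\alpha$-valid} if
\[
\forall x,y\in C\ \ \forall z\in\cX\setminus C\colon\quad d(x,z)>\alpha\big(|C|,|\cX\setminus C|\big)\,d(x,y).
\]
We write $T^*_\alpha(\cX,d)$ for the set of $\alpha$-valid clusters.
\end{definition}

The $1$-valid clusters are the valid ones, and $T_1^*$ is the finest valid hierarchy. Any two valid clusters are nested or disjoint~\cite{BB01,DGKT25}. Since $T^*_\alpha\subseteq T^*_1$ contains $\cX$ and the singletons, it is a tree as well. Margins that depend on $|C|$ were introduced in~\cite{KDGT26} for a different purpose.

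\subsection{Local Linkages}

A \emph{merge sequence} $\sigma$ on $\cX$ starts with the singletons as active clusters, and each of its steps replaces two active clusters by their union. For $Y\subseteq\cX$, let $\sigma|_Y$ be the subsequence of the merges that take place inside $Y$.

\begin{definition}[Local Linkage]
A \emph{local linkage} assigns to each unordered pair $\{A,B\}$ of active clusters a real value $\ell(A,B)$ that is determined by $\{A,B\}$, the restriction of $d$ to $A\cup B$, and $\sigma|_{A\cup B}$.
\end{definition}

In particular, $\ell(A,B)$ does not change while $A$ and $B$ are both active. An active pair is \emph{minimal} if no active pair has a smaller value. A \emph{run} is a merge sequence that always merges a minimal pair, and the value of that pair is the \emph{height} of the merge. A linkage only needs to be defined along runs. A run is \emph{complete} if it ends with one cluster. The singletons and the clusters it creates then form a binary tree $\Tlink$. Ties can give several complete runs.

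Two families of local linkages will be singled out.

\paragraph{Update rules}
Here $\ell=d$ on singletons, and after $t_1$ and $t_2$ merge,
\begin{equation}
\label{eq:update}
\ell(t_1\cup t_2,t_3)=f(q,a,b;n_1,n_2,n_3),
\end{equation}
where $q=\ell(t_1,t_2)$, $a=\ell(t_1,t_3)$, $b=\ell(t_2,t_3)$ and $n_i=|t_i|$. The function $f$ is positive and is invariant under exchanging $(a,n_1)$ with $(b,n_2)$. It is only evaluated when $0<q\le\min(a,b)$. Locality follows by induction on the number of merges.

\paragraph{Cross linkages}
Here $\ell(A,B)=F\big((d(x,y))_{x\in A,\,y\in B}\big)$, where $F$ is any real function of positive matrices that is invariant under transposition and under permutations of rows and columns. A cross linkage need not be an update rule. For example, the lists $(1,2,3)$ and $(1,2,5)$ have the same median, but they no longer do once $(9,9)$ is appended to both.

\section{Recovery of Valid Hierarchies}
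\label{sec:main}

\subsection{Trimmed Linkage}

As in~\cite{DGKT25}, \emph{trimmed linkage} performs a complete run and then deletes the vertices that are not $\alpha$-valid. Its output is $\Ttrim=\Tlink\cap T^*_\alpha$. We say that $\ell$ \emph{recovers at margin $\alpha$} if $\Ttrim=T^*_\alpha(\cX,d)$ for every $(\cX,d)$ and every complete run. Equivalently, every complete run creates every non-singleton $\alpha$-valid cluster.

\subsection{Characterization of the Recovering Linkages}

Our condition compares two small runs that build the same cluster $A$ and then attach it to different partners.

\begin{definition}[Contest]
A \emph{contest} consists of disjoint nonempty sets $A,B,Z$, of dissimilarities on $A\cup B$ and on $A\cup Z$ that agree on $A$ (both denoted $d$), and of two complete runs:
\begin{itemize}
\item a run $\rho_B$ on $A\cup B$ whose last merge is $\{A,B\}$;
\item a run $\rho_Z$ on $A\cup Z$ whose last merge is $\{A,Z\}$, with $\rho_Z|_A=\rho_B|_A$.
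\end{itemize}
The \emph{level} $\lambda_B$ is the largest height of a merge of $\rho_B$ performed while $A$ is active, the last merge included. The level $\lambda_Z$ is defined in the same way from $\rho_Z$. The contest is \emph{$\alpha$-separated} if
\begin{equation}
\label{eq:separated}
\forall x\in A\colon\quad \min_{z\in Z}d(x,z)>\alpha\big(|A\cup B|,|Z|\big)\,r(x),
\qquad\text{where } r(x)=\max_{y\in A\cup B}d(x,y).
\end{equation}
\end{definition}

A contest involves no dissimilarity between $B$ and $Z$, and~\eqref{eq:separated} concerns only the items of $A$.

\begin{condition}[Preference for the nearer partner]
\label{cond}
Every $\alpha$-separated contest satisfies $\lambda_B<\lambda_Z$.
\end{condition}

If heights never decrease along a run, the levels are the final heights, and the conclusion reads $\ell(A,B)<\ell(A,Z)$.

\begin{theorem}[Characterization of Recovering Local Linkages]
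\label{thm:main}
For every local linkage $\ell$ and every margin $\alpha$,
\[
\ell\text{ recovers at margin }\alpha\iff \ell\text{ satisfies Condition~\ref{cond}}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
If a run misses an $\alpha$-valid cluster $C$, it merges some $A\subsetneq C$ with some $Z$ disjoint from $C$. Stop just before the first such merge, discard the items outside $C$, and continue until $A$ finds a partner $B$. This gives an $\alpha$-separated contest with $\lambda_B\ge\lambda_Z$. Conversely, the two data sets of such a contest can be glued along $A$ so that $A\cup B$ is $\alpha$-valid. The two runs can then be interleaved into one that misses $A\cup B$. Appendix~\ref{app:main} gives the details.
\end{proof}

The following sufficient test is often enough.

\begin{lemma}
\label{lem:test}
Suppose that, in a contest, $\ell(A,B')<\ell(A,Z)$ for every $B'\subseteq B$ that is active together with $A$ during $\rho_B$. Then $\lambda_B<\lambda_Z$.
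\end{lemma}

\begin{proof}
A merge of $\rho_B$ performed while $A$ is active has height at most $\ell(A,B')$ for some such $B'$. Hence $\lambda_B<\ell(A,Z)\le\lambda_Z$.
\end{proof}

\subsection{Consequences of Theorem~\ref{thm:main} and Explicit Criteria}

For the two families of Section~\ref{sec:prelim}, Condition~\ref{cond} is equivalent to inequalities that mention no run at all.

\begin{theorem}[Update Rules]
\label{thm:update}
An update rule $f$, continuous or not, recovers at margin $1$ if and only if, for all $n_1,n_2,n_3,n_4\in\N$ and $q>0$,
\begin{align}
f(q,a,b;n_1,n_2,n_3)&\le\max(a,b) &&\text{when } q\le\min(a,b), \tag{U1}\\
f(q,a,b;n_1,n_2,n_3)&\ge\min(a,b) &&\text{when } q<\min(a,b), \tag{U2}\\
f(q,a,b;n_1,n_2,n_3)&<f(q,a',b';n_1,n_2,n_4) &&\text{when } q\le a<a',\ q\le b<b'. \tag{U3}
\end{align}
\end{theorem}

Read for a pair that the algorithm may merge, the monotonicity condition of~\cite{DGKT25} is (U1) together with (U3), and their dominance condition is (U2). So Theorem~\ref{thm:update} is their theorem without the continuity assumption. A remark in their appendix anticipates that this assumption can be dropped, but gives no proof.

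For a constant $\alpha$ and positive matrices $P,Q$ with the same number of rows, write $P\prec_\alpha Q$ if $\alpha\max_jP_{ij}<\min_jQ_{ij}$ for every row $i$. The numbers of columns may differ.

\begin{theorem}[Cross Linkages]
\label{thm:cross}
A cross linkage $F$ recovers at a constant margin $\alpha$ if and only if $P\prec_\alpha Q$ implies $F(P)<F(Q)$.
\end{theorem}

\paragraph{Linkages that need no margin}
Consider the following local linkages.
\begin{itemize}
\item \emph{Minimax:} $\ell(A,B)=\min_{x\in A\cup B}\max_{y\in A\cup B}d(x,y)$.
\item \emph{Medoid:} $\ell(A,B)=d(x_A,x_B)$, where $x_t\in t$ minimizes $\sum_{y\in t}d(x,y)$ over $x\in t$, with ties settled by a fixed order on the items.
\item \emph{Hausdorff:} $\ell(A,B)=\max\{\max_{x\in A}\min_{y\in B}d(x,y),\ \max_{y\in B}\min_{x\in A}d(x,y)\}$.
\item \emph{Quantile of order $\theta\in(0,1]$:} $\ell(A,B)$ is the least $s$ such that $d\le s$ on at least a fraction $\theta$ of $A\times B$.
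\end{itemize}

\begin{corollary}
With each of these linkages, trimmed linkage at margin $1$ returns the finest valid hierarchy on every input.
\end{corollary}

\begin{proof}
Take a $1$-separated contest and $B'\subseteq B$. For minimax linkage,
\[
\ell(A,B')\le\min_{x\in A}r(x)<\min_{x\in A,\,z\in Z}d(x,z)\le\ell(A,Z).
\]
For medoid linkage, $\ell(A,B')\le r(x_A)<d(x_A,x_Z)$. In both cases Lemma~\ref{lem:test} and Theorem~\ref{thm:main} apply.

Now let $P\prec_1Q$. For Hausdorff linkage, $F(P)\le\max_{i,j}P_{ij}<\max_i\min_jQ_{ij}\le F(Q)$. For quantile linkage, at least a fraction $\theta$ of the rows satisfy $\min_jQ_{ij}\le F(Q)$. All entries of $P$ in these rows are below $F(Q)$, so $F(P)<F(Q)$. In both cases Theorem~\ref{thm:cross} applies.
\end{proof}

\paragraph{Linkages that need a margin}
Ward, centroid and median linkages are the update rules\footnote{We use the customary names. The labels ``centroid'' and ``median'' are interchanged in the table of coefficients in~\cite{DGKT25}.}
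\begin{equation}
\label{eq:rules}
f_{\mathrm{Ward}}=\frac{(n_1+n_3)a+(n_2+n_3)b-n_3q}{n_1+n_2+n_3},
\qquad
f_{\mathrm{cen/med}}=pa+(1-p)b-p(1-p)q,
\end{equation}
where the \emph{share} $p$ is $n_1/(n_1+n_2)$ for centroid linkage and $1/2$ for median linkage.

In a binary tree $T$, let $p_t$ be the share of the merge that creates the internal vertex $t$. Give the root weight $\omega=1$, and divide the weight of each $t$ between its two children in proportions $p_t$ and $1-p_t$. Set
\[
\kappa(T)=\sum_{t\text{ internal}}\omega(t)\,p_t(1-p_t),
\qquad
v(m)=\max\{\kappa(T)\colon T\text{ has at most $m$ leaves}\}.
\]
This defines one function $v$ for centroid linkage and one for median linkage.

\begin{theorem}[Exact Margins]
\label{thm:margins}
Let $\alpha$ be a margin.
\begin{enumerate}
\item Ward's linkage recovers at margin $\alpha$ if and only if
\[
\alpha(c,m)\ge\frac1c\left\lfloor\frac{(c+1)^2}{4}\right\rfloor\qquad\text{for all }c\ge2,\ m\ge1.
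\]
This remains necessary if the inputs are restricted to squared distances on the real line.
\item Centroid or median linkage recovers at margin $\alpha$ if and only if
\[
\alpha(c,m)\ge1+v(m)\qquad\text{for all }c\ge2,\ m\ge1.
\]
For both linkages, $\frac14\lfloor\log m\rfloor\le v(m)\le\frac14\log m$.
\end{enumerate}
\end{theorem}

Centroid and median linkages are mostly applied to points of $\R^D$ with $d(x,y)=\|x-y\|^2$. Let $\alpha_D(m)$ be the infimum of the constants $\alpha\ge1$ such that, on all these inputs, every $\alpha$-valid cluster $C$ with $|\cX\setminus C|\le m$ belongs to the tree of every complete run.

\begin{theorem}[Margins in Euclidean Space]
\label{thm:euclid}
For centroid and median linkages, $\sup_m\alpha_D(m)<\infty$ for each $D$, and
\[
\alpha_D(m)=(1+o(1))\,\min\Big\{\frac14\log m,\ \frac18D\log D\Big\}\qquad\text{as }\min(m,D)\to\infty.
\]
\end{theorem}

In terms of unsquared distances, the ratio needed in $\R^D$ for data sets of arbitrary size is thus asymptotic to $\sqrt{(D\log D)/8}$. The lower bounds in Theorems~\ref{thm:margins} and~\ref{thm:euclid} do not rely on tie-breaking: in our examples, every complete run misses the cluster.

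\section{Discussion and Related Work}
\label{sec:discussion}

\subsection{Valid Clusters and Linkage Trees}

\paragraph{From particular linkages to characterizations.}
Bryant and Berry~\cite{BB01} locate the valid clusters, and some larger families, inside the single and average linkage trees; see also~\cite{BBV08}. The question of which linkages have this property, and its answer for update rules, come from~\cite{DGKT25}. The sufficiency half of Theorem~\ref{thm:update} is their induction, and the necessity half adapts their four-block examples. That induction follows the values through the formula~\eqref{eq:update}, so it is not available for general local linkages. We use restriction and interleaving of runs instead.

\paragraph{Axioms and locality.}
Locality is one of the properties by which Ackerman and Ben-David~\cite{AB16} characterize linkage-based methods. A comparison between an inner and an outer partner of a common cluster appears in~\cite{Mon19}, as an assumption on a given data set that guarantees recovery. Kuroda et al.~\cite{KDGT26} show that every method satisfying hierarchical versions of Kleinberg's axioms finds all sufficiently separated clusters. They also show that the non-binary variants of Ward, centroid and median linkages violate those axioms, so that result does not apply to them.

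\subsection{Separation Guarantees for Classical Linkages}

\paragraph{Space-conserving linkages.}
Inequalities like (U1) and (U2) go back to the space-conserving algorithms of Chen and Van Ness~\cite{CV96}. Marti et al.~\cite{MAND16} and Khalifa~\cite{Kha26} use bounds of this kind to recover a partition when all dissimilarities within blocks are below all dissimilarities between blocks. The former treat minimax and Hausdorff linkages. Their hypothesis is stronger than validity, which only compares dissimilarities that share an item.

\paragraph{Ward, centroid and median linkages.}
Balcan, Liang and Gupta~\cite{BLG14} showed with three unbalanced groups that Ward's linkage can miss a valid cluster. Our lower bound for Ward's linkage optimizes that idea. Sufficient conditions for Ward's linkage to recover a partition, involving the cluster sizes, are given in~\cite{MAND16,GRS19}. Theorem~\ref{thm:margins} concerns a single cluster, assumes nothing on the structure of its complement, and is exact. Packing properties of centroid linkage in low dimension are used in~\cite{Bat25} to design parallel algorithms. We know of no earlier margin threshold for centroid or median linkage.

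\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\subsection{Auxiliary Lemmas}

\begin{lemma}[Restriction]
\label{lem:restrict}
Let $\sigma$ be a run on $\cX$, and let $Y$ be a union of clusters that are active at its end. Then $\sigma|_Y$ is a run on $Y$ with the same heights.
\end{lemma}

\begin{proof}
The set $Y$ is a union of active clusters at every step of $\sigma$. By locality, a pair inside $Y$ has the same value under $\sigma$ and under $\sigma|_Y$. A pair that is minimal among all pairs is minimal among those inside $Y$.
\end{proof}

For a nonempty $C\subsetneq\cX$, call a pair of clusters \emph{crossing} if one is a proper subset of $C$ and the other is disjoint from $C$.

\begin{lemma}[Crossing pairs]
\label{lem:crossing}
A complete run has $C\notin\Tlink$ if and only if it merges a crossing pair. Consequently, if $C\in\Tlink$ for all complete runs, then no crossing pair is minimal at any step of any run.
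\end{lemma}

\begin{proof}
The union of a crossing pair meets $C$, and neither of these two sets contains the other. They therefore cannot lie in the same tree. Conversely, consider the first merge that joins an item of $C$ with an item outside $C$. It merges some $A\subseteq C$ with a cluster disjoint from $C$, and $A\ne C$ if $C\notin\Tlink$. For the last claim, merge the minimal crossing pair and complete the run.
\end{proof}

\subsection{Sufficiency of Condition~\ref{cond}}

\begin{lemma}
\label{lem:extract}
Suppose that a complete run on $(\cX,d)$ misses a nonempty set $C\subsetneq\cX$. Then there is a contest with $A\cup B\subseteq C$ and $Z\subseteq\cX\setminus C$, whose dissimilarities are restrictions of $d$, such that $\lambda_B\ge\lambda_Z$.
\end{lemma}

\begin{proof}
\emph{Step 1. The contest.}
Let $\{A,Z\}$ be the first merge that joins an item of $C$ with an item outside $C$, where $A\subsetneq C$ and $Z\cap C=\emptyset$. Let $\sigma$ be the part of the run before this merge. By Lemma~\ref{lem:restrict}, $\sigma|_{A\cup Z}$ followed by $\{A,Z\}$ is a complete run $\rho_Z$ on $A\cup Z$.

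Likewise, $\sigma|_C$ is a run on $C$, at the end of which $A\neq C$ is active. Continue it as a run on $C$ until $A$ is merged, say with $B$. Restricting to $A\cup B$ gives a complete run $\rho_B$. It begins with $\sigma|_{A\cup B}$, and $\rho_B|_A=\sigma|_A=\rho_Z|_A$.

\emph{Step 2. The levels.}
Choose a merge of $\rho_Z$ that is performed while $A$ is active and has height $\lambda_Z$. Let $\tau$ be the part of the original run that precedes it. Then $\tau$ is a prefix of $\sigma$. At the end of $\tau$, the cluster $A$ is active and all active pairs have value at least $\lambda_Z$.

At that moment $A\cup B$ is a union of active clusters, and $\tau|_{A\cup B}$ is a proper prefix of $\rho_B$. The next merge of $\rho_B$ thus joins two clusters that are active at the end of $\tau$. By locality its height is at least $\lambda_Z$. It is performed while $A$ is active, so $\lambda_B\ge\lambda_Z$.
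\end{proof}

If $C$ is $\alpha$-valid, this contest is $\alpha$-separated, because $\alpha(|A\cup B|,|Z|)\le\alpha(|C|,|\cX\setminus C|)$. Under Condition~\ref{cond}, no complete run can therefore miss an $\alpha$-valid cluster.

\subsection{Necessity of Condition~\ref{cond}}

Assume that $\ell$ recovers at margin $\alpha$ and that some $\alpha$-separated contest has $\lambda_B\ge\lambda_Z$.

\paragraph{Step 1. Gluing.}
Let $\cX=A\cup B\cup Z$, and extend $d$ by a large constant on $B\times Z$. By~\eqref{eq:separated}, the set $C=A\cup B$ is then $\alpha$-valid. By Lemma~\ref{lem:crossing}, no crossing pair is ever minimal.

\paragraph{Step 2. Interleaving.}
We build a run $\sigma$ on $\cX$ with the following invariant: each of its merges lies inside $A$, $B$ or $Z$, and $\sigma|_{A\cup B}$ and $\sigma|_{A\cup Z}$ are proper prefixes of $\rho_B$ and $\rho_Z$. The empty run satisfies it.

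Let $e_B$ and $e_Z$ be the next merges of $\rho_B$ and $\rho_Z$, with heights $h_B$ and $h_Z$. By locality, $h_B$ is the least value of an active pair inside $A\cup B$, and $h_Z$ is the least value inside $A\cup Z$. All other active pairs are crossing. So the least value overall is $\min(h_B,h_Z)$. We choose the next merge as follows:
\begin{equation}
\label{eq:choice}
\text{take $e_Z$ if it is not inside $A$ and $h_Z\le h_B$; otherwise take $e_B$.}
\end{equation}
In the first case $e_Z$ is minimal. It cannot be the crossing pair $\{A,Z\}$, so it lies inside $Z$ and the invariant is kept.

In the second case, either $h_B<h_Z$, or $e_Z$ is inside $A$ and hence $h_B\le h_Z$. So $e_B$ is minimal. If it lies inside $B$, the invariant is kept. If it lies inside $A$, then $h_Z\le h_B$, so we can only be in the second case because $e_Z$ is inside $A$ too. Then $e_B=e_Z$, as $\rho_B|_A=\rho_Z|_A$, and the invariant is kept again. The construction therefore continues until it takes $e_B=\{A,B\}$, and by then it has taken every merge of $\rho_B$.

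\paragraph{Step 3. Contradiction.}
Consider the step that takes a merge of $\rho_B$ of height $\lambda_B$ while $A$ is active. Since $A$ is active, $e_Z$ is not inside $A$, and $h_Z\le\lambda_Z\le\lambda_B=h_B$. Rule~\eqref{eq:choice} would have taken $e_Z$ instead. This contradiction proves Theorem~\ref{thm:main}. \qed

\begin{remark}
For $\alpha\equiv1$, the theorem also holds when inputs and contests are both restricted to metrics. Sufficiency is unchanged. For necessity, glue the two metrics by $d(y,z)=\min_{x\in A}\{d(y,x)+d(x,z)\}$ for $y\in B$ and $z\in Z$. This gives a metric on $\cX$. The set $A\cup B$ is valid, since $d(y,x)+d(x,z)>d(y,x)+d(x,y')\ge d(y,y')$ for all $x\in A$ and $y'\in A\cup B$.
\end{remark}

\section{Additional Proofs}

\subsection{Proof of Theorem~\ref{thm:update}}

\paragraph{Sufficiency.}
We recall the induction of~\cite{DGKT25}. Let $C\subsetneq\cX$ be valid. We claim that, until $C$ is formed, each active cluster is inside $C$ or disjoint from it, and $\ell(A,B)<\ell(A,Z)$ for all distinct active $A,B\subseteq C$ and all active $Z$ disjoint from $C$. This holds at the start, and it prevents a crossing pair from being minimal.

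Let the next merge create $t=t_1\cup t_2$ at height $q$. If $t$ plays the role of $A$, the inequality follows from (U3). If it plays the role of $B$, it follows from (U1). If it plays the role of $Z$, then $q\le\ell(A,B)<\min_i\ell(A,t_i)$, and it follows from (U2). So no crossing pair is merged, and $C\in\Tlink$.

\paragraph{Necessity.}
We first show how to prescribe the values between clusters of given sizes. Suppose that
\begin{equation}
\label{eq:idem}
f(h,s,s;m_1,m_2,m_3)=s\qquad\text{whenever } h<s\text{ and } m_1+m_2+m_3\le K.
\end{equation}
Take disjoint blocks $t_1,\dots,t_4$, any two of which have at most $K$ items in total, and numbers $c_{ij}=c_{ji}>0$. Set $d=c_{ij}$ on $t_i\times t_j$. Inside a block $\{x_1,x_2,\dots\}$, set $d(x_u,x_w)=\varepsilon\max(u,w)$ for $u\neq w$, with $\varepsilon$ so small that these numbers are below every $c_{ij}$.

Until all blocks are formed, the following holds by induction. Each block consists of an initial segment and of singletons, and the value of an active pair is the common dissimilarity between its two members. Indeed, a minimal pair consists of an initial segment and the next item. Every third cluster has the same value with both, and this value exceeds the height of the merge, so~\eqref{eq:idem} applies. Every complete run thus reaches the state $t_1,\dots,t_4$ with $\ell(t_i,t_j)=c_{ij}$.

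Assume that $f$ recovers at margin $1$. In all cases below we take $|t_i|=n_i$ and $(c_{12},c_{13},c_{23})=(q,a,b)$. The pair $\{t_1,t_2\}$ will be minimal, and we merge it. Two of the three remaining pairs will be crossing for a valid cluster. By Lemma~\ref{lem:crossing}, the third has a strictly smaller value than both.

We prove (U1) and (U2) by induction on $N=n_1+n_2+n_3$, taking $n_4=1$. The induction hypothesis gives~\eqref{eq:idem} with $K=N-1$ (it is vacuous for $N=3$), and any two blocks have at most $N-1$ items.
\begin{itemize}
\item For (U1), take $c_{14}=c_{24}=c_{34}=c>\max(a,b)$. Then $t_1\cup t_2\cup t_3$ is valid, so $\ell(t_1\cup t_2,t_3)<\ell(t_3,t_4)=c$. Let $c$ decrease to $\max(a,b)$.
\item For (U2), take $c_{34}=c\in(q,\min(a,b))$ and $c_{14}=c_{24}=\max(a,b)$. Then $t_3\cup t_4$ is valid, so $c<\ell(t_1\cup t_2,t_3)$. Let $c$ increase to $\min(a,b)$.
\end{itemize}
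Now~\eqref{eq:idem} holds for every $K$. For (U3), take any $n_4$, with $c_{14}=a'$, $c_{24}=b'$ and $c_{34}>\max(a,b)$. Then $t_1\cup t_2\cup t_3$ is valid, so $\ell(t_1\cup t_2,t_3)<\ell(t_1\cup t_2,t_4)$. \qed

\subsection{Proof of Theorem~\ref{thm:cross}}

\paragraph{Sufficiency.}
In an $\alpha$-separated contest, $d|_{A\times B'}\prec_\alpha d|_{A\times Z}$ for every nonempty $B'\subseteq B$. Lemma~\ref{lem:test} and Theorem~\ref{thm:main} apply.

\paragraph{Necessity.}
Let $J_{i,j}$ be the all-ones $i\times j$ matrix, and let $g(s)=F(sJ_{1,1})$. Let $P\prec_\alpha Q$ and $0<\alpha\varepsilon<\min_{i,j} P_{ij}$. Form $\cX=A\cup B\cup Z$ with $d=P$ on $A\times B$, $d=Q$ on $A\times Z$, $d$ large on $B\times Z$, and $d=\varepsilon$ between distinct items of the same block. Then $A$, $B$ and $A\cup B$ are $\alpha$-valid, so a complete run merges $A$ with $B$ at some step.

If $Z$ is active at that step, then $F(P)<F(Q)$ by Lemma~\ref{lem:crossing}. Otherwise two active clusters lie inside $Z$, and
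\begin{equation}
\label{eq:alt}
F(P)\le F(\varepsilon J_{i,j})\qquad\text{for some } i,j.
\end{equation}
The second case cannot occur if $|Z|=1$. So the desired implication holds when $Q$ has one column. Given $s>\alpha^2\varepsilon$, choose $s'\in(\alpha\varepsilon,s/\alpha)$. Then, for all $i,j$,
\[
F(\varepsilon J_{i,j})<F(s'J_{i,1})=F(s'J_{1,i})<g(s).
\]
Since $\varepsilon$ can be arbitrarily small, this excludes~\eqref{eq:alt} whenever $F(P)\ge g(s)$ for some $s>0$. The implication therefore holds for all such $P$ and all $Q$.

It remains to see that every $P$ is of this kind. Let $P$ have $n$ rows, and choose $s,s'>0$ with $\alpha s<s'$ and $\alpha s'<\min_{i,j}P_{ij}$. Applying the previous paragraph first to $sJ_{1,1}$ and then to $s'J_{n,1}$ gives
$g(s)<F(s'J_{1,n})=F(s'J_{n,1})<F(P)$. \qed

\subsection{Proof of Theorem~\ref{thm:margins}}
\label{app:margins}

\paragraph{Step 1. Closed forms.}
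For Ward's linkage we use the shares of centroid linkage. Attach to each cluster $t$ a probability vector $\pi_t$ on $t$, with $\pi_{t_1\cup t_2}=p\pi_{t_1}+(1-p)\pi_{t_2}$. Put
\[
\bar d(t,t')=\sum_{x,y}\pi_t(x)\pi_{t'}(y)d(x,y),\qquad V_t=\tfrac12\bar d(t,t)\ge0,\qquad E(t,t')=\bar d(t,t')-V_t-V_{t'}.
\]
Expanding $\bar d(t,t)$ for $t=t_1\cup t_2$ gives
\begin{equation}
\label{eq:V}
V_t=pV_{t_1}+(1-p)V_{t_2}+p(1-p)E(t_1,t_2).
\end{equation}
Hence $E(t,t_3)=pE(t_1,t_3)+(1-p)E(t_2,t_3)-p(1-p)E(t_1,t_2)$, and $E=d$ on singletons. Comparing with~\eqref{eq:rules} gives the standard formulas
\[
\ell(t,t')=E(t,t')\quad\text{(centroid, median)},\qquad
\ell(t,t')=\frac{2|t||t'|}{|t|+|t'|}E(t,t')\quad\text{(Ward)}.
\]
For squared Euclidean distances, let $\mu_t=\sum_x\pi_t(x)\,x$ be the \emph{center} of $t$. Then $E(t,t')=\|\mu_t-\mu_{t'}\|^2$ and $V_t=\sum_x\pi_t(x)\|x-\mu_t\|^2$.

In an $\alpha$-separated contest, write $c=|A\cup B|$, $m=|Z|$ and $\alpha=\alpha(c,m)$. For a cluster $A'\subseteq A$ let $R(A')=\sum_x\pi_{A'}(x)r(x)$, and let $R=R(A)>0$. For clusters $A'\subseteq A$ and $B'\subseteq B$ we have
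\begin{equation}
\label{eq:R}
E(A',B')\le R(A')-V_{A'},\qquad V_A\le R,\qquad \bar d(A,Z)>\alpha R.
\end{equation}

\paragraph{Step 2. Ward: sufficiency.}
Let $w(c)=\lfloor(c+1)^2/4\rfloor/c$. Since $f_{\mathrm{Ward}}\ge q$ when $a,b\ge q$, heights never decrease. By Theorem~\ref{thm:main}, it suffices to show $\ell(A,B)<W:=\ell(A,Z)$ in every $\alpha$-separated contest. Let $n=|A|$.

By~\eqref{eq:V}, $mV_Z$ is half the sum of the $m-1$ heights inside $Z$, each of which is at most $W$. Therefore
\[
\bar d(A,Z)-V_A=\frac{n+m}{2nm}W+V_Z\le\Big(\frac{n+m}{2nm}+\frac{m-1}{2m}\Big)W=\frac{n+1}{2n}W.
\]
The integers $n+1$ and $c-n$ have sum $c+1$, so $\alpha\ge w(c)\ge(n+1)(c-n)/c$. Using~\eqref{eq:R} and $\alpha\ge1$,
\[
W>\frac{2n}{n+1}(\alpha R-V_A)\ge\frac{2n}{n+1}\,\alpha\,(R-V_A)\ge\frac{2n(c-n)}{c}(R-V_A)\ge\ell(A,B).
\]

\paragraph{Step 3. Ward: necessity.}
Since $\alpha$ is nondecreasing, it suffices to treat the case $\alpha(c,1)<w(c)$. Choose $\beta$ strictly between these two numbers. Let $n=\lfloor c/2\rfloor$, so that $(n+1)(c-n)/c=w(c)$. On the line, take a set $A$ of $n$ points within $\varepsilon$ of $0$, a set $B$ of $c-n$ points within $\varepsilon$ of $1$, and $z=-\sqrt\beta$.

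For small $\varepsilon$, the set $A\cup B$ is $\alpha$-valid. Values inside $A$ or inside $B$ are $O(\varepsilon^2)$, and all others are at least $(1-2\varepsilon)^2$. So every complete run first forms $A$ and $B$. As $\varepsilon\to0$,
\[
\ell(A,\{z\})\to\frac{2n\beta}{n+1},\qquad \ell(A,B)\to\frac{2n(c-n)}c>\frac{2n\beta}{n+1}.
\]
Thus $\{A,B\}$ is not minimal, and $A\cup B$ is missed.

\paragraph{Step 4. Centroid and median: the function $v$.}
Suppose that a complete run on $Z$ has heights $h_t$. Iterating~\eqref{eq:V} gives
\begin{equation}
\label{eq:Vsum}
V_Z=\sum_{t\text{ internal}}\omega(t)p_t(1-p_t)h_t.
\end{equation}
In particular, for $h>0$,
\begin{equation}
\label{eq:Vbound}
V_Z\le v(|Z|)\,h\qquad\text{if all heights inside $Z$ are at most } h.
\end{equation}
The binary entropy $H$ satisfies $4p(1-p)\le H(p)$. Indeed, with $s=1-2p$,
\[
1-H(p)=\frac1{\ln2}\sum_{i\ge1}\frac{s^{2i}}{2i(2i-1)}\le s^2 .
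\]
By the chain rule, $\sum_t\omega(t)H(p_t)$ is the entropy of the leaf weights. Hence $v(m)\le\frac14\log m$. The complete binary tree of depth $\lfloor\log m\rfloor$ shows that $v(m)\ge\frac14\lfloor\log m\rfloor$.

\paragraph{Step 5. Centroid and median: sufficiency.}
Take an $\alpha$-separated contest with $\alpha\ge1+v(m)$. Before each merge of $\rho_B$, the vector $\pi_A$ is a convex combination of the vectors $\pi_{A'}$ of the active clusters $A'\subseteq A$. One of these has $R(A')\le R$, and some $B'\subseteq B$ is active. By~\eqref{eq:R}, all heights of $\rho_B$ are at most $R$, and $\lambda_B\le R-V_A$.

Suppose that $\lambda_Z\le R-V_A$. A merge of $\rho_Z$ performed before $A$ is active is either inside $A$, or no higher than the next merge inside $A$, whose two clusters are already active. Merges inside $A$ have the same heights in both runs. So all heights of $\rho_Z$ are at most $R$. Then~\eqref{eq:R} and~\eqref{eq:Vbound} give
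\[
\lambda_Z\ge\ell(A,Z)>\alpha R-V_A-v(m)R\ge R-V_A,
\]
a contradiction. Hence $\lambda_Z>R-V_A\ge\lambda_B$, and Theorem~\ref{thm:main} applies.

\paragraph{Step 6. Centroid and median: necessity.}
Since $\alpha$ is nondecreasing, it suffices to treat the case $\alpha(2,m)<1+\kappa(T)$ for a tree $T$ with exactly $m$ leaves. Take orthonormal vectors $e_t$ indexed by the internal vertices of $T$. Place the root at $0$. If $t$ is placed at $\xi_t$, place its child of share $p_t$ at $\xi_t+(1-p_t)e_t$ and its other child at $\xi_t-p_te_t$. Let $Z$ be the set of leaf positions, with squared distances.

A cluster $t$ built along $T$ has center $\xi_t$. Two siblings are at distance $1$. Any other two disjoint vertices are farther apart: they differ by $1$ in the coordinate of their least common ancestor, and they also differ in another coordinate.

Choose $\beta$ and $\delta>1$ with $\alpha(2,m)\,\delta<\beta<1+\kappa(T)$. Add two items $x,y$ with $d(x,y)=\delta$ and $d(x,z)=d(y,z)=\beta$ for all $z\in Z$. Then $\{x,y\}$ is $\alpha$-valid. Suppose that a run merges $\{x\}$ with $\{y\}$. All earlier merges lie inside $Z$, and by induction they join siblings of $T$, because two siblings are active until $Z$ is formed. So either a sibling pair of value $1<\delta$ is still active, or $Z$ is active and $\ell(\{x\},Z)=\beta-\kappa(T)<\delta$ by~\eqref{eq:Vsum}. In both cases the pair $\{x\},\{y\}$ is not minimal. Hence every complete run misses $\{x,y\}$. \qed

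\subsection{Proof of Theorem~\ref{thm:euclid}}

\subsubsection{Upper Bound}

\begin{lemma}
\label{lem:variance}
Let $u_D$ be the largest solution of $u=\frac D8\log\big(2\pi e^2(u+1)\big)$. If a complete run of centroid or median linkage on $Z\subset\R^D$ has all heights at most $h$, then $V_Z\le u_Dh$. Moreover, $u_D=(\frac18+o(1))D\log D$.
\end{lemma}

\begin{proof}
Rescale so that $h=1$. By~\eqref{eq:Vsum} and $4p(1-p)\le H(p)$,
\begin{equation}
\label{eq:integral}
V_Z\le\frac14\int_0^1\sum_{t\colon h_t>s}\omega(t)H(p_t)\,ds.
\end{equation}
Fix $s\in(0,1)$ for which the sum is nonempty. Consider the clusters that are active just before the first merge of height greater than $s$, and let $H_s$ be the entropy of their weights. By the chain rule, $H_s$ is the sum of $\omega(t)H(p_t)$ over all the remaining merges. It therefore bounds the integrand.

The centers of these clusters are more than $\sqrt s$ apart. Pick one according to its weight, and add an independent uniform vector from the ball of radius $\sqrt s/2$. Call the result $Y$. The balls around the centers are disjoint, and each contains a cube of side $\sqrt{s/D}$. So the differential entropy of $Y$ is at least $H_s+\frac D2\log(s/D)$.

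On the other hand, $\mathbb E\|Y-\mu_Z\|^2\le V_Z+1$ by the law of total variance. A random vector of $\R^D$ with mean squared norm at most $S$ has differential entropy at most $\frac D2\log(2\pi eS/D)$~\cite{CT06}. Hence
\[
H_s\le\frac D2\log\frac{2\pi e(V_Z+1)}s .
\]
Since $\int_0^1\log(1/s)\,ds=\log e$, inequality~\eqref{eq:integral} gives $V_Z\le\frac D8\log(2\pi e^2(V_Z+1))$, so $V_Z\le u_D$.

The equation for $u_D$ gives $u_D=O(D^2)$, because $\log u=O(\sqrt u)$. Substituting this bound twice gives $u_D=O(D\log D)$ and then $u_D\le(\frac18+o(1))D\log D$. Substituting $u_D\ge D/8$ gives the reverse estimate.
\end{proof}

If a run on $\cX\subset\R^D$ misses an $\alpha$-valid cluster, Lemma~\ref{lem:extract} gives an $\alpha$-separated contest inside $\R^D$ with $\lambda_B\ge\lambda_Z$. Step~5 of Appendix~\ref{app:margins} uses $v(m)$ only through~\eqref{eq:Vbound}. Lemma~\ref{lem:variance}, applied to the run $\rho_Z|_Z$, allows $u_D$ in its place. Therefore
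\begin{equation}
\label{eq:upper}
\alpha_D(m)\le1+\min\big\{\tfrac14\log m,\ u_D\big\}.
\end{equation}

\subsubsection{Lower Bound}

We need a tree like that of Step~6, but of depth about $\frac12D\log D$. There is no room for orthogonal directions, so we choose them at random, one at a time. Two vertices are \emph{incomparable} if neither is an ancestor of the other.

\begin{lemma}
\label{lem:tree}
Fix $\varepsilon\in(0,1/13)$. For all large $D$ and every integer $1\le L\le(1-\varepsilon)\frac D2\log D$, the vertices of the complete binary tree of depth $L$ have positions $\xi_t\in\R^D$ such that:
\begin{enumerate}
\item[(a)] the root is at $0$, and each internal vertex is the midpoint of its children;
\item[(b)] siblings are at squared distance between $1-\varepsilon$ and $1+\varepsilon$;
\item[(c)] all other incomparable pairs are at squared distance greater than $1+\varepsilon$;
\item[(d)] every leaf has squared norm at least $(1-5\varepsilon)L/4$.
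\end{enumerate}
\end{lemma}

\begin{proof}
Let $\gamma$ be the Gaussian law $\mathcal N(0,I/D)$ on $\R^D$. Let $j=\lfloor D/\log D\rfloor$ and $M=(L+1)D2^j$, so that $M=e^{o(D)}$.

\emph{Step 1. The construction.}
Place the root at $0$ and process the internal vertices in breadth-first order. To process $t$, draw a vector $g_t$ and place the children of $t$ at $\xi_t\pm g_t/2$. The \emph{neighbors} of $t$ are the vertices already placed within distance $2$ of $\xi_t$ when $t$ is processed. Call $t$ \emph{crowded} if it has more than $M$ neighbors. If $t$ or an earlier vertex is crowded, draw $g_t$ from $\gamma$. Otherwise draw it from $\gamma$ conditioned on
\[
G_t=\Big\{g\colon\ \big|\|g\|^2-1\big|\le\varepsilon,\ \ |\langle g,\xi_t\rangle|\le\varepsilon,\ \ |\langle g,\xi_t-\xi_u\rangle|\le\varepsilon\text{ for all neighbors }u\Big\}.
\]
If $g_t\in G_t$, the squared norm of each child exceeds $\|\xi_t\|^2$ by an amount between $(1-5\varepsilon)/4$ and $1$. So $\|\xi_t\|^2\le L$ for all processed vertices up to and including the first crowded one.

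For such a vertex, $\langle g,\xi_t\rangle$ has variance at most $L/D\le\log D$ under $\gamma$. The second constraint thus has probability at least $c_0\varepsilon/\sqrt{\log D}$, for an absolute constant $c_0>0$. By the chi-square and Gaussian tail bounds, each other constraint fails with probability at most $2e^{-\varepsilon^2D/8}$. Whenever we condition, we therefore have, for large $D$,
\[
\gamma(G_t)\ge \frac{c_0\varepsilon}{\sqrt{\log D}}-2(M+1)e^{-\varepsilon^2D/8}\ge\frac1D .
\]
So the construction is well defined, and the law of each $g_t$ given the past has density at most $D$ with respect to $\gamma$.

\emph{Step 2. If no vertex is crowded, then (a)--(d) hold.}
Only (c) remains to be checked, and we do so by induction along the construction. When $t$ is processed, the new pairs to consider consist of a child of $t$ and a placed vertex $u$ incomparable with $t$. If $u$ is not a neighbor of $t$, their distance is at least $2-\frac12\sqrt{1+\varepsilon}>\sqrt{1+\varepsilon}$. If $u$ is a neighbor, then $\|\xi_t-\xi_u\|^2\ge1-\varepsilon$ by (b) and the induction hypothesis, and
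\[
\|\xi_t\pm g_t/2-\xi_u\|^2\ge(1-\varepsilon)+\frac{1-\varepsilon}4-\varepsilon>1+\varepsilon .
\]

\emph{Step 3. With positive probability, no vertex is crowded.}
Fix a $1$-net of the ball of radius $\sqrt L$ around $0$, with at most $(3\sqrt L)^D$ points. If some vertex is crowded, consider the first one. Its neighbors lie in a ball $\mathcal B$ of radius $3$ centered at a net point. More than $D2^j$ of them have a common depth $i$, and necessarily $i>j$. Hence $\mathcal B$ contains $D$ vertices of depth $i$ with distinct ancestors at depth $i-j$.

Fix $\mathcal B$, $i$ and $D$ such vertices. Condition on the construction up to the time when depth $i-j$ has just been placed. The position of each of the $D$ vertices is that of its ancestor plus $j$ terms $\pm g_t/2$, and the $Dj$ vectors $g_t$ involved have distinct indices. By successive conditioning, their joint law has density at most $D^{Dj}$ with respect to $\gamma^{\otimes Dj}$.

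Under $\gamma^{\otimes Dj}$, the $D$ sums are independent with law $\mathcal N(0,\frac{j}{4D}I)$, whose density is at most $(2D/(\pi j))^{D/2}$. The volume of $\mathcal B$ is at most $3^D(2\pi e/D)^{D/2}$. So all $D$ vertices fall in $\mathcal B$ with probability at most $\eta^D$, where
\[
\eta=D^j\Big(\frac{36e}j\Big)^{D/2}\le\Big(\frac{144e}j\Big)^{D/2}.
\]
For large $D$ we have $2^L\eta\le(144e\,D^{1-\varepsilon}/j)^{D/2}\le2^{-D}$. A union bound over $\mathcal B$, $i$ and the vertices shows that the probability of crowding is at most
\[
(3\sqrt L)^D\,L\,(2^L\eta)^D\le(3\sqrt L)^D\,L\,2^{-D^2}<1. \qedhere
\]
\end{proof}

Let $Z\subset\R^D\times\{0\}\subset\R^{D+1}$ be the set of the $2^L$ leaves given by Lemma~\ref{lem:tree}. On the last coordinate axis, add the points $x$ at $\sqrt{1+2\varepsilon}$ and $y$ at $\sqrt{1+2\varepsilon}+\sqrt{1+3\varepsilon}$.

As long as only siblings have been merged, all shares equal $1/2$ for both linkages, and by (a) the center of an active cluster $t\subseteq Z$ is $\xi_t$. Until $Z$ is formed, some sibling pair is active. By (b) its value is at most $1+\varepsilon$, while by (c) and the choice of $x,y$ every non-sibling pair has a value above $1+\varepsilon$. So every complete run first forms $Z$, with center $0$. Then
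\[
\ell(\{x\},Z)=1+2\varepsilon<1+3\varepsilon=\ell(\{x\},\{y\}),
\]
and $\{x,y\}$ is missed. By (d), both $x$ and $y$ are at squared distance greater than $(1-5\varepsilon)L/4$ from every point of $Z$. For large $D$ and $m\ge2$ we conclude that
\[
\alpha_{D+1}(m)\ge\frac{1-5\varepsilon}{1+3\varepsilon}\cdot\frac L4,
\qquad\text{where } L=\Big\lfloor\min\Big\{\log m,\ (1-\varepsilon)\frac D2\log D\Big\}\Big\rfloor .
\]
Since $\varepsilon$ is arbitrary, this bound and~\eqref{eq:upper} prove Theorem~\ref{thm:euclid}. \qed

\end{document}
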